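\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zs}{\zeta_\star}
\newcommand{\tm}{t_{\min}}

\title{Doubly Exponential Lower Bounds for the Inexact Manifold Proximal Linear Algorithm on Sparse Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inexact manifold proximal linear (IManPL) algorithm of Zheng, Yu, Ma and Xue finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations, and its accumulation points are stationary. This paper determines how long it can take to get \emph{close} to a stationary point of sparse spectral clustering. We construct two-cluster instances with $N$ data points and polynomial bit size, and we run IManPL from the spectral solution, with its dual subproblem solver, either stopping criterion, and a constant or doubling step size. It converges to the unique global minimizer. Yet for $2^{2^{\Omega(N)}}$ iterations it stays at distance at least $1/10$ from that minimizer, and at inverse polynomial distance from every stationary point. For constant step sizes we prove a matching bound of $2^{2^{O(N)}}$ iterations for coming within inverse polynomial distance of some stationary point. Moreover, unless PosSLP is in P, no polynomial-time algorithm comes within distance $1/30$ of a stationary point whose value is at most that of the spectral solution.
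\end{abstract}

\noindent\textbf{Keywords:} Manifold Optimization, Proximal Linear Algorithm, Lower Complexity Bounds, Sparse Spectral Clustering, PosSLP

\section{Introduction}
We study the sparse spectral clustering (SSC) problem \citep{lu2016,wang2022}
\begin{equation}\label{ssc}
\min_{U\in\St(N,r)}F(UU^\top),\qquad F(P):=\langle S,P\rangle+\kappa\|P\|_1 .
\end{equation}
Here $\St(N,r)$ is the Stiefel manifold, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm, and $\kappa>0$. The matrix $S=I-D^{-1/2}\hat SD^{-1/2}$ is the normalized Laplacian of a nonnegative symmetric similarity matrix $\hat S$ with degree matrix $D$. A projection $P=UU^\top$ that minimizes $\langle S,P\rangle$ is called a \emph{spectral solution}, and it is the usual starting point for solving \eqref{ssc}.

SSC is the main application of the inexact manifold proximal linear (IManPL) algorithm of \citet{zheng2025}. For a constant step size, they show that IManPL finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ main iterations and $O(\epsilon^{-3})$ subproblem iterations, and that every accumulation point is stationary. The first guarantee is quantitative, but it only concerns the length of a proximal step. The second concerns the position of the iterates, from which the clusters are read, but it comes with no rate. We ask how far the second guarantee can be made quantitative.

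\subsection{Existing Works and Challenges}
Bounds on a stationarity residual are known for the Euclidean proximal linear method \citep{drusvyatskiy2019} and for its manifold versions \citep{chen2020,wang2022,zheng2025}. Oracle lower bounds of order $\epsilon^{-3}$ were recently proved for the related class of nonconvex--concave minimax problems \citep{pan2026,wu2026}. All of these complexities are polynomial in $1/\epsilon$, and they do not address the distance to a stationary point.

Rates for the iterates usually come from a Kurdyka--{\L}ojasiewicz (KL) inequality. \citet{huang2022} take this route for Riemannian proximal gradient methods. Closest to our question, \citet{he2025} prove that an inexact proximal linearization method covering SSC converges under a KL assumption, at a local rate that depends on the KL exponent. The exponent is $1/2$ for \eqref{ssc} with $\kappa=0$ \citep{liu2019}, and explicit exponents are known for several nonsmooth problems on the sphere \citep{yu2025,chen2026}. On the negative side, \citet{li2026} show that $\ell_1$-constrained sparse PCA is NP-hard, which is a statement about global optimization. We know of no earlier lower bound for approaching a stationary point of \eqref{ssc}.

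For general polynomial systems, repeated squaring produces exponentially large {\L}ojasiewicz exponents \citep{kollar1999}. For Nash equilibria, \citet{etessami2010} show that a small residual and a small distance are very different goals, and that the second is PosSLP-hard. It is not evident that SSC can behave in this way. Its only free data are nonnegative similarities and one weight, and its objective is convex and piecewise linear in $P$. A convincing example must also start at the spectral solution, contain no nearby stationary point at which the algorithm could stop, and withstand step sizes that are allowed to grow without bound.

\subsection{Our Methods and Contributions}
If a rank-two projection fixes the all-ones vector $\one$, then $P=(\one\one^\top+vv^\top)/N$ for some $v\perp\one$. A zero entry of $P$ is then the equation $v_iv_j=-1$. So the $\ell_1$ term can impose inversions, while the Laplacian imposes linear equations on $v$. We use these to simulate an arithmetic circuit along a curve of projections. That addition and inversion suffice for arithmetic, even when the variables lie in tiny intervals, is an idea of \citet{abrahamsen2022}; see also \citet{abrahamsen2019}. Our contributions are as follows.

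\begin{enumerate}[(i)]
\item We construct two-cluster instances of polynomial bit size, with $\kappa$ inverse polynomial in $N$, on which IManPL needs $2^{2^{\Omega(N)}}$ iterations to get within distance $\kappa^2$ of any stationary point (Theorem~\ref{thm:lower}). The run starts at the spectral solution and converges to the unique global minimizer. Its residual decays at a linear rate down to a doubly exponentially small level, so the run appears to have converged. Throughout this period, the sign cut of the iterate differs from that of the limit on a fifth of the data. The result covers both stopping criteria, constant step sizes, and the doubling rule from the experiments of \citet{zheng2025}; see Assumption~\ref{ass}.
\item For constant step sizes this order is tight. On every rational instance with common denominator $H$ and $\kappa\le1$, IManPL gets within distance $\delta$ of a stationary point in $(NH/\delta)^{2^{O(Nr)}}$ iterations (Theorem~\ref{thm:upper}).
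\item The obstacle is not special to IManPL. For two clusters, it is PosSLP-hard to get within distance $1/30$ of a stationary point whose value is at most that of the spectral solution (Theorem~\ref{thm:posslp}). PosSLP asks whether an integer given by a straight-line program is positive. It is not known to lie in NP, and the sum-of-square-roots problem reduces to it \citep{allender2009}.
\end{enumerate}

Table~\ref{tab} compares the guarantees.
\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Goal & Main iterations & Source\\
\hline
residual at most $\epsilon$ & $O(\epsilon^{-2})$ & \citet{zheng2025}\\
\hline
stationary accumulation points & no rate & \citet{zheng2025}\\
\hline
distance $1/\mathrm{poly}(N)$ to a stationary point & $2^{2^{\Theta(N)}}$ in the worst case & Theorems \ref{thm:lower} and \ref{thm:upper}\\
\hline
\end{tabular}
\caption{IManPL with a constant step size. The last row is for two-cluster SSC instances of polynomial bit size.}\label{tab}
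\end{table}

Section~\ref{sec:pre} fixes the notation and describes the algorithm. Section~\ref{sec:con} builds the instances, and Section~\ref{sec:main} proves the two iteration bounds. Section~\ref{sec:hard} treats arbitrary algorithms, and Section~\ref{sec:end} concludes.

\section{Preliminaries, Notation, and Assumptions}\label{sec:pre}
The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and distances are measured between projections $P=UU^\top$. We regard $F$ as a convex function on all symmetric matrices. Recall that $\|S\|_2\le2$.

A projection $P$ is \emph{stationary} if $(I-P)(S+\Lambda)U=0$ for some symmetric $\Lambda\in\kappa\,\partial\|P\|_1$. This is Definition 1 of \citet{zheng2025} applied to \eqref{ssc}. It implies $F'(P;X)\ge0$ for every $X$ tangent at $P$ to the manifold of rank-$r$ projections.

For $r=2$ and $P\one\ne0$, the set $\mathrm{range}(P)\cap\one^\perp$ is a line. The signs of a vector spanning it split the data into two groups, which we call the \emph{sign cut} of $P$.

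A direction $V\in\R^{N\times r}$ is \emph{horizontal} if $U^\top V=0$. For such $V$, put
\[
R(V)=P+UV^\top+VU^\top,\qquad P^+(V)=(U+V)(I+V^\top V)^{-1}(U+V)^\top .
\]
The linearized model of IManPL at $U+V$ equals $F(R(V))$. The QR and polar retractions both produce the projection $P^+(V)$. The subproblem with step size $t>0$ minimizes
\[
M_t(V)=F(R(V))+\|V\|^2/(2t).
\]
Tangent directions $UA$ with $A$ skew do not change $R$, so the minimizer $V_t$ is horizontal. The point $P$ is \emph{$\epsilon$-stationary} for the step size $t$ if $\|V_t\|/t\le\epsilon$. Let
\[
\Delta_t(P)=F(P)-M_t(V_t)\ge\|V_t\|^2/(2t),
\]
where the inequality is strong convexity. The function $\Delta_t$ is nondecreasing in $t$ and vanishes exactly at stationary points. It is lower semicontinuous, being a supremum of continuous functions.

\begin{assumption}\label{ass}
In iteration $k$, the algorithm does the following.
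\begin{enumerate}[(a)]
\item It finds a horizontal $V_k$ such that $M_{t_k}(V_k)-\min M_{t_k}$ is at most
\[
\rho_l\,(F(P_k)-M_{t_k}(V_k))\quad\text{(LACC)}\qquad\text{or}\qquad \rho_h\|V_k\|^2/(2t_k)\quad\text{(HACC)},
\]
where $\rho_l>0$ and $\rho_h\in(0,1/4)$.
\item It sets $P_{k+1}=P^+(\alpha_kV_k)$, where $\alpha_k$ is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with
\[
F(P^+(\alpha V_k))\le\tfrac12\big(F(P_k)+F(R(\alpha V_k))\big).
\]
\item It uses either the constant rule $t_{k+1}=t_0$ or the doubling rule, in which $t_{k+1}=2t_k$ if $\alpha_k=1$ and $t_{k+1}=\alpha_kt_k$ otherwise.
\end{enumerate}
\end{assumption}

This is IManPL as specified for SSC by \citet{zheng2025}. Their dual solver returns directions of the form $-2t(I-P)(S+\Lambda)U$, which are horizontal. By their Lemma 4, (HACC) implies (LACC) with $\rho_l=\rho_h/(1-2\sqrt{\rho_h})$, so we work with (LACC) from now on. The next lemma is a version of their sufficient decrease lemma, with explicit constants and with the doubling rule included.

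\begin{lemma}\label{lem:dec}
Let Assumption~\ref{ass} hold, and put $L=2(2+\kappa N)$ and $\tm=\min\{t_0,1/(8L)\}$.
\begin{enumerate}[(a)]
\item We have $\alpha_k\ge\min\{1,1/(8Lt_k)\}$, $F(R(\alpha_kV_k))\le F(P_k)$, and
\[
F(P_k)-F(P_{k+1})\ge\frac{\alpha_k\Delta_{t_k}(P_k)}{2(1+\rho_l)}.
\]
\item At least $(k-\log_2(t_0/\tm))/2$ of the first $k$ iterations satisfy
\begin{equation}\label{good}
F(P_j)-F(P_{j+1})\ge\frac{\tm}{2(1+\rho_l)t_0}\,\Delta_{\tm}(P_j).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:dec}]
With $\tilde U=(U+V)(I+V^\top V)^{-1/2}$, we have $P^+(V)-R(V)=VV^\top-\tilde UV^\top V\tilde U^\top$. This matrix has nuclear norm at most $2\|V\|^2$, and $F$ is $(2+\kappa N)$-Lipschitz in that norm. Hence $F(P^+(V))\le F(R(V))+L\|V\|^2$.

By (LACC),
\[
a:=F(P_k)-F(R(V_k))\ge\frac{\|V_k\|^2}{2t_k}+\frac{\Delta_{t_k}(P_k)}{1+\rho_l}.
\]
Convexity gives $F(P_k)-F(R(\alpha V_k))\ge\alpha a$. So every $\alpha\le\min\{1,1/(4Lt_k)\}$ passes the line search, and an accepted $\alpha$ decreases $F$ by at least $\alpha a/2$. This proves (a), and also (b) for the constant rule.

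Under the doubling rule, (a) gives $t_k\ge\tm$ for all $k$. An iteration with $\alpha_j=1$ doubles the step size, and any other iteration at least halves it. So at least $(k-\log_2(t_0/\tm))/2$ of the first $k$ iterations have $\alpha_j=1$, and these satisfy \eqref{good}.
\end{proof}

The instances below have $r=2$ and a size parameter $d$ with $N=\Theta(d)$, and $d$ is assumed large. The symbols $O$ and $o$ refer to $d\to\infty$. We write $f\lesssim g$, $g\gtrsim f$, or $f=O_*(g)$ if $\|f\|\le N^Kg$ for an absolute constant $K$. We set
\[
\kappa=N^{-c_0}
\]
for a sufficiently large absolute integer $c_0$. \emph{No exponent $K$ depends on $c_0$.} Thus any quantity of size $O_*(\kappa^{1/2})$ below is smaller than each fixed power of $1/N$ with which it is compared.

\section{Construction of the Hard Instances}\label{sec:con}
A \emph{circuit} is a sequence $z_1=\zeta,z_2,\dots,z_d$ in which each $z_i$ with $i\ge2$ is one of
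\[
1/2,\qquad (z_k\pm z_l)/2,\qquad z_k^2\qquad(k,l<i).
\]
For $|\zeta|\le1/2$, induction gives $|z_i(\zeta)|\le1/2$ and $|z_i'(\zeta)|\le1$. Throughout this section, we fix a circuit whose output has the form
\begin{equation}\label{phi}
\varphi(\zeta):=z_d(\zeta)=a(\zeta-\zs)^q,\qquad a\ne0,\quad q\ge1,\quad|\zs|\le1/8 .
\end{equation}

\subsection{Encoding the Circuit as a Curve}
Put $h=d^{-3}$, $n=3d+1$, $m=100n$, $N=2n+8m+3$, and $a_j=1+4jh$. We name the coordinates of $v\in\R^N$ as follows.
\begin{itemize}
\item The \emph{core} consists of $n$ \emph{matched pairs} $(x_j,-\bar x_j)$, $0\le j\le3d$, one coordinate $\beta$, and two \emph{fences}. The first two coordinates are $v_1=x_0$ and $v_2=-\bar x_0$.
\item There are $4m$ \emph{spectators}, in four equal groups indexed by $(\sigma,\sigma')\in\{\pm1\}^2$.
\item There are $4m$ \emph{ballast} coordinates, in two equal groups indexed by $\pm$. The first coordinate of the group $+$ is called $\gamma$.
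\end{itemize}
For $1\le i\le d$, write $j=3i-2$ and $A_i=a_ja_{j+1}a_{j+2}$, and define the linear forms
\[
Z_i=\frac{x_j-a_jx_0}{h},\qquad Q_i=\frac{A_i\bar x_{j+2}-a_ja_{j+1}x_0-(a_j+a_{j+1})hZ_i}{h^2}.
\]
Let $\chi$ be a linear form in the core coordinates, to be chosen in Lemma~\ref{lem:chi}. We impose the following $n+8m$ homogeneous linear equations.
\begin{enumerate}[(L1)]
\item $\bar x_0=x_0$, and for each $i$, $x_{j+1}=x_j+4hx_0$ and $4hx_{j+2}=A_i(\bar x_j-\bar x_{j+1})$.
\item For $i\ge2$, $Z_i$ equals $x_0/2$, $(Z_k\pm Z_l)/2$, or $Q_k$, according to the gate $z_i$.
\item The fences equal $\pm3x_0$, the spectators equal $\sigma Z_1+\sigma'\chi(v)$, and the ballast equals $\pm\gamma$.
\end{enumerate}
Let $\mathcal L$ be the space of solutions orthogonal to $\one$. For $|\zeta|\le1/2$, let $v(\zeta)\in\mathcal L$ be determined by
\begin{equation}\label{quad}
Z_1=\zeta,\qquad x_j\bar x_j=1\ \ (0\le j\le3d),\qquad\|v\|^2=N,\qquad x_0>0,\qquad\gamma>0 .
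\end{equation}
These equations are solved by successive elimination. First, $x_0=\bar x_0=1$. Once $Z_i$ is known, (L1) and \eqref{quad} give
\begin{equation}\label{elim}
x_j=a_j+hZ_i,\qquad x_{j+1}=a_{j+1}+hZ_i,\qquad x_{j+2}=\frac{A_i}{x_jx_{j+1}},\qquad Q_i=Z_i^2 .
\end{equation}
So (L2) gives $Z_i=z_i(\zeta)$ for all $i$. Next, $\one^\top v=0$ gives $\beta=\sum_j(\bar x_j-x_j)$. Thus the core does not depend on $\chi$, and it satisfies
\[
x_{j+1}-x_j\ge2h,\quad x_j=1+O(d^{-2}),\quad x_j'(\zeta)=O(h),\quad\beta=O(1/d),\quad\beta'(\zeta)=O(dh).
\]

Call $\chi$ \emph{regular} if its coefficients are $O(1/d)$ and its value at $\zeta=0$ lies in $[0.044,0.047]$. Along the curve, a regular form has values $\chi(\zeta)\in(0.04,0.05)$ and derivative $\chi'(\zeta)=O(h)$. Finally, $\|v\|^2=N$ gives $\gamma^2=2-\zeta^2-\chi^2+o(1)$, so $1.3\le\gamma\le1.42$. We set
\[
P(\zeta)=\big(\one\one^\top+v(\zeta)v(\zeta)^\top\big)/N .
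\]

The parameter $\zeta$ can be read off at constant scale. Let $u_s$ be the unit vector with entries $\sigma/\sqrt{4m}$ on the spectators, and let $u_b$ be the unit vector with entries $\pm1/\sqrt{4m}$ on the ballast. Then
\begin{equation}\label{read}
u_s^\top P(\zeta)u_b=\frac{4m\gamma}{N}\,\zeta,\qquad\frac{4m\gamma}{N}\ge0.63 .
\end{equation}

Next we record the signs of $P(\zeta)$. Let $I^+$ consist of the coordinates $x_j$, the positive fence and the positive ballast. Let $I^-$ consist of the coordinates $-\bar x_j$, the negative fence and the negative ballast. Define a symmetric matrix $\Gamma$ whose entry is
\begin{itemize}
\item $0$ on the matched pairs;
\item $-1$ on the pairs in $I^+\times I^-$, except the pairs $(x_i,-\bar x_j)$ with $i\le j$;
\item $+1$ everywhere else.
\end{itemize}
A pair consisting of a spectator and a fence is called a \emph{wall}. By the ranges above, $NP(\zeta)$ vanishes on the matched pairs and equals $1-3(\sigma\zeta+\sigma'\chi(\zeta))$ on a wall, for suitable signs $\sigma,\sigma'$. On all remaining entries,
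\begin{equation}\label{margin}
\Gamma_{ij}\,NP(\zeta)_{ij}\ge h .
\end{equation}

The purpose of $\chi$ is to place the spectral solution near $P(0)$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$.

\begin{lemma}\label{lem:chi}
There is a regular $\chi$, with $\chi(0)\in(0.045,0.046)$, such that $v(0)$ is an eigenvector of $\Pi\Gamma\Pi$ with eigenvalue $4\lambda\ge400n$, and all other eigenvalues are at most $2n$. Its coefficients can be computed to any inverse polynomial accuracy in polynomial time.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:chi}]
Let $p=\sum_{I^+}v_i$ and $\bar p=-\sum_{I^-}v_i$. For $v\perp\one$, we have $v^\top\Gamma v=4b(v)$, where
\[
b(v)=p\bar p-\sum_{i<j}x_i\bar x_j-\frac12\sum_jx_j\bar x_j .
\]
On the hyperplane $p+\bar p=0$, we have $b(v)\le(n/2)\|v\|^2$. So for every $\chi$, the second largest eigenvalue of $\Pi\Gamma\Pi$ is at most $2n$.

Fix the core at its value for $\zeta=0$, and let the ballast be $\pm\gamma$. Then $b$, $p$ and $\bar p$ are functions of $\gamma$ alone. Consider the equation
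\begin{equation}\label{gam}
4\gamma\,b/(p+\bar p)=N .
\end{equation}
After division by $n$, its left side converges in $C^1[1,2]$ to $400\gamma^2+2\gamma-\gamma/(1+200\gamma)$, and its right side converges to $802$. So \eqref{gam} has a simple root $\gamma^\circ\in(1.41,1.42)$.

Let $v^\circ$ have this core, ballast $\pm\gamma^\circ$, and spectators $\sigma'\chi^\circ$, where $\chi^\circ>0$ is chosen so that $\|v^\circ\|^2=N$. This is possible, because the norm equation reads
\[
400(\chi^\circ)^2=800-400(\gamma^\circ)^2+o(1)=2\gamma^\circ-2-\frac{\gamma^\circ}{1+200\gamma^\circ}+o(1).
\]
It gives $\chi^\circ\in(0.045,0.046)$.

Put $\lambda=(p+\bar p)/(4\gamma^\circ)\ge m$, evaluated at $v^\circ$, so that $b(v^\circ)=\lambda N$ by \eqref{gam}. Let $f=\nabla b(v^\circ)-2\lambda v^\circ$, and define
\[
\chi(u)=\frac1{8\lambda m\chi^\circ}\sum_{i\in\mathrm{core}}f_iu_i .
\]
The numbers $f_i$ are $O(d)$ and the denominator is $\Theta(d^2)$, so the coefficients are $O(1/d)$.

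We now split $\langle f,u\rangle$ into its three parts. If the ballast of $u$ is $\pm\gamma$, it contributes
\[
\big(2m(p+\bar p)-8\lambda m\gamma^\circ\big)\gamma=0 .
\]
If the spectators of $u$ are $\sigma s+\sigma's'$, they contribute $-8\lambda m\chi^\circ s'$. The core contributes $8\lambda m\chi^\circ\chi(u)$. Hence
\[
\langle f,u\rangle=8\lambda m\chi^\circ\,(\chi(u)-s').
\]
Since $\langle f,v^\circ\rangle=2b(v^\circ)-2\lambda N=0$, we get $\chi(v^\circ)=\chi^\circ$. So $\chi$ is regular and $v^\circ=v(0)$. For $u\in\mathcal L$ we have $s'=\chi(u)$, and therefore $\langle f,u\rangle=0$. This is the eigenvector equation.

The gates are $1$-Lipschitz in the maximum norm, so the core can be computed to $O(\log N)$ bits in polynomial time. The root $\gamma^\circ$ is then found by bisection.
\end{proof}

\subsection{The Similarity Matrix}
Round the coefficients of $\chi$ to rationals, with error at most $\kappa^2$. The rounded form is regular, and we use it from now on.

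Let the rows of $B_0$ be the equations (L1)--(L3), projected onto $\one^\perp$ and multiplied by a common factor $N^{-K}$ so that $\|B_0\|^2\le1/(10N)$. Let $B$ be $B_0$ with one more row, namely $\kappa Z_d$ projected onto $\one^\perp$. Then $B\one=0$ and $\|B\|^2\le1/(5N)$. Define
\[
W_0=\kappa\Gamma-B^\top B,\qquad\pi=(I-W_0)^{-1}\one,\qquad\omega=\frac1{\one^\top\pi},\qquad W=W_0+\omega\one\one^\top .
\]
The entries of $W_0$ have absolute value at most $2/(5N)$. So the Neumann series gives $\pi_i\in[1/3,5/3]$ and $\omega\in[3/(5N),3/N]$. Thus $W$ has positive entries, and $W\pi=\pi$.

Our similarity matrix is $\hat S_{ij}=\pi_i\pi_jW_{ij}$. Its degrees are $\pi_i^2$, so its normalized Laplacian is $S=I-W$. Both matrices are rational and computable in polynomial time.

Put $G=F-(2-\omega N)$. For every symmetric $X$ with trace $2$,
\begin{equation}\label{G}
G(X)=\omega(N-\one^\top X\one)+\langle B^\top B,X\rangle+\kappa\sum_{i,j}\big(|X_{ij}|-\Gamma_{ij}X_{ij}\big).
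\end{equation}
At a projection $P$, the first two terms equal $\omega\|(I-P)\one\|^2$ and $\|BP\|^2$, so $G(P)\ge0$. Also, $G$ vanishes at $P_\star:=P(\zs)$. Hence $G$ is the optimality gap.

\subsection{Stationary Points and the Spectral Solution}
Let $\Omega$ be the set of rank-two projections with $G(P)\le\kappa^{3/2}$. Every $P\in\Omega$ has $P\one\neq0$, so it can be written as
\begin{equation}\label{vy}
P=\frac{vv^\top}{N}+\frac{(\one+y)(\one+y)^\top}{N+\|y\|^2},\qquad\|v\|^2=N,\qquad\one,\ v,\ y\ \text{pairwise orthogonal}.
\end{equation}
We choose the sign of $v$ so that $x_0\ge0$. Let $\hat y$ be $y$ without its first two entries, and let $w\in\R^n$ list the entries of $P$ on the matched pairs. Define
\[
\zeta=Z_1(v),\qquad\ell=Z_d(v),\qquad\xi=(\hat y,B_0v,w),\qquad\eta=\|\xi\|,\qquad\mu=\kappa^2/N,
\]
\[
g=\frac{\omega N\|y\|^2+\|By\|^2}{N+\|y\|^2}+\frac{\|B_0v\|^2}{N},\qquad E=g+2\kappa\|w\|_1 .
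\]
The first two terms of \eqref{G} sum to $g+\mu\ell^2$. We think of $\zeta$ as the position along the curve and of $\xi$ as the deviation from it. For a tangent vector $X$ at $P$, we write $X[f]$ for the directional derivative of a function $f$.

\begin{lemma}\label{lem:tube}
Let $P\in\Omega$.
\begin{enumerate}[(a)]
\item We have $\eta\lesssim\kappa^{1/2}$, $\eta^2\lesssim g+\|w\|^2$, $|\zeta|\le1/2$, and $\|v-v(\zeta)\|+\|y\|\lesssim\eta$. Moreover,
\begin{equation}\label{split}
G(P)=E+\mu\ell^2+4\kappa\sum_{\text{walls }e}\max\{-P_e,0\}.
\end{equation}
\item There are tangent vectors $X_1=O_*(\eta)$ and $X_2=O_*(1)$ at $P$ with $X_1[\xi]=-\xi$ and $X_2[\xi]=0$, such that
\begin{gather*}
X_1[E]\le-E,\qquad X_2[E]=O_*(E),\\
\ell=\varphi(\zeta)+O_*(\eta),\qquad X_1[\ell]=O_*(\eta),\qquad X_2[\ell]=\varphi'(\zeta)+O_*(\eta).
\end{gather*}
On a wall $e$, with the signs $\sigma,\sigma'$ of that wall,
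\[
NP_e=1-3(\sigma\zeta+\sigma'\chi(\zeta))+O_*(\eta),\qquad NX_2[P_e]=-3\sigma+o(1).
\]
\item All singular values of $B_0$ are $\gtrsim1$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:tube}]
(a) By \eqref{G}, the quantities $\|y\|$, $\|B_0v\|$, $\|w\|$ and all sign violations $|P_{ij}|-\Gamma_{ij}P_{ij}$ are $O_*(\kappa^{1/2})$. Also $NP_{ij}=1+v_iv_j+O_*(\|y\|)$. Thus $x_0$ and $\bar x_0$ equal $1+O_*(\kappa^{1/2})$. So the equations $\one^\top y=v^\top y=0$ determine $y_1,y_2$ from $\hat y$, and $\|y\|\lesssim\|\hat y\|$. This gives the two bounds on $\eta$. It also shows that (L1)--(L3) and the equations $x_j\bar x_j=1$ hold up to $O_*(\eta)$.

The sign violations on the walls give $1-3(|\zeta|+|\chi(v)|)\ge-O_*(\kappa^{1/2})$, so $|\zeta|\le1/2$. We now repeat the elimination that defined $v(\zeta)$. First, $x_0=1+O_*(\eta)$. Whenever $|Z_i|\le1$, the identities \eqref{elim} hold up to $O_*(\eta)$, uniformly in $i$. Let $\varepsilon_i=\max_{k\le i}|Z_k-z_k(\zeta)|$, so that $\varepsilon_1=0$. As long as $\varepsilon_{i-1}\le1/N$, (L2) gives
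\[
\varepsilon_i\le(1+1/N)\,\varepsilon_{i-1}+O_*(\eta).
\]
Hence $\varepsilon_d\lesssim\eta$ by induction.

It follows that the matched pairs, the fences, $\beta$, the spectators and $\gamma^2$ are within $O_*(\eta)$ of their values on the curve. The entry of $\Gamma$ between $\gamma$ and the positive fence is $+1$, so $1+3\gamma\ge-O_*(\kappa^{1/2})$. This forces $\gamma>0$, and so $\|v-v(\zeta)\|\lesssim\eta$. Now \eqref{margin} shows that only matched pairs and walls contribute to the last term of \eqref{G}, which proves \eqref{split}.

(b), (c) Regard $w$ as a function of $(v,y)$ through \eqref{vy}, and define $\Phi:\R^{2N}\to\R^{2N}$ by
\[
\Phi(v,y)=\big(Z_1(v),\ \xi,\ \one^\top v,\ \|v\|^2-N,\ \one^\top y,\ v^\top y\big).
\]
We claim that $D\Phi(v(\zeta),0)$ has an inverse of norm $O_*(1)$. Suppose that $D\Phi(v(\zeta),0)(\dot v,\dot y)$ has norm at most one. We bound the unknowns in the order of the elimination.

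The rows for $\hat y$, $\one^\top y$ and $v^\top y$ give $\dot y=O_*(1)$. The derivatives of $x_0$ and $\bar x_0$ are $O_*(1)$, because their difference and their sum are. Linearizing \eqref{elim} gives $\dot Q_i=2z_i\dot Z_i+O_*(1)$ with $|2z_i|\le1$. So $\max_{k\le i}|\dot Z_k|$ grows by $O_*(1)$ per gate. This bounds the matched pairs, and then the fences, $\dot\beta$ and the spectators. Finally, $\dot\gamma$ has coefficient $8m\gamma$ in the linearized norm equation, which bounds the ballast. The claim follows. It implies (c), since the rows of $B_0$ are rows of this matrix.

The second derivatives of $\Phi$ are $O_*(1)$ near the curve. By (a), $D\Phi(v,y)^{-1}$ therefore exists and differs from $D\Phi(v(\zeta),0)^{-1}$ by $O_*(\eta)$. Apply it to $(0,-\xi,0,0,0,0)$ and to $(1,0,0,0,0,0)$. The two resulting directions preserve the side conditions in \eqref{vy} to first order, so they induce tangent vectors $X_1$ and $X_2$. The first direction is $O_*(\eta)$. The second is $(v'(\zeta),0)+O_*(\eta)$, because $\Phi(v(\zeta),0)=(\zeta,0)$ for all $\zeta$. This proves the statements about $\ell$ and the walls.

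Lastly, $g$ is a quadratic form in $(\hat y,B_0v)$ whose coefficients are functions of $(v,y)$ with derivatives $O_*(1)$, and $\|\hat y\|^2\lesssim g$. Hence $X_1[g]=-2g+O_*(\eta g)\le-g$ and $X_2[g]=O_*(g)$. Together with $X_1[\|w\|_1]=-\|w\|_1$ and $X_2[w]=0$, this gives the statements about $E$.
\end{proof}

\begin{lemma}\label{lem:unique}
The only stationary point in $\Omega$ is $P_\star$. In particular, $P_\star$ is the unique global minimizer.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:unique}]
For $P\in\Omega$, consider the tangent vector
\[
X=X_1-\vartheta(\zeta-\zs)X_2,\qquad\vartheta=\kappa^{1/2}/q+N^K\eta,
\]
where $K$ is a large absolute constant. We differentiate the three terms of \eqref{split}.

Since $\vartheta\lesssim\kappa^{1/2}$, we have $X[E]\le-E/2$.

By \eqref{phi}, $(\zeta-\zs)\varphi'=q\varphi$, and we know that $|\varphi'|\le1$. So $X[\ell]=-\kappa^{1/2}\varphi+O_*(\eta)$. Young's inequality then gives
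\[
X[\mu\ell^2]\le-\mu\kappa^{1/2}\varphi^2+O_*(\kappa^{3/2}\eta^2).
\]
Lemma~\ref{lem:tube}(a) implies $\kappa\eta^2\lesssim E$, so the error term is at most $E/4$.

If a wall has $P_e\le0$, then $\sigma\zeta\ge1/4$, and so $\sigma(\zeta-\zs)\ge1/8$. Hence $NX[P_e]\ge\vartheta/4-O_*(\eta)\ge0$, by the choice of $K$. Thus the wall term has nonpositive derivative.

Altogether, $F'(P;X)\le-E/4-\mu\kappa^{1/2}\varphi(\zeta)^2$. If $P$ is stationary, then $E=0$ and $\varphi(\zeta)=0$. This means $\eta=0$ and $\zeta=\zs$, that is, $P=P_\star$.
\end{proof}

\begin{lemma}\label{lem:spec}
The spectral solution $P_0$ is unique. It satisfies $\|P_0-P(0)\|\lesssim\kappa$ and $G(P_0)\lesssim\kappa^2$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:spec}]
Rounding $\chi$ changes $B_0$ and $v(0)$ by $O_*(\kappa^2)$. In the eigenvector computation we may therefore define $B_0$, $\mathcal L$, $\Pi$ and $v(0)$ by the unrounded form, and write
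\[
S-I=M-\kappa\Gamma+O_*(\kappa^2),\qquad M=B_0^\top B_0-\omega\one\one^\top .
\]
The matrix $M$ has eigenvalue $-\omega N\le-3/5$ on $\one$ and eigenvalue $0$ on $\mathcal L$. Its remaining eigenvalues are $\gtrsim1$, by Lemma~\ref{lem:tube}(c). So the smallest eigenvalue of $S$ is simple, with unit eigenvector $\one/\sqrt N+O_*(\kappa)$.

Write the second smallest eigenvalue of $S-I$ as $-\kappa\lambda'$. Weyl's inequality gives $\lambda'=O_*(1)$. The Courant--Fischer formula, applied to the span of $\one$ and $v(0)$, gives $\lambda'\ge4\lambda-O_*(\kappa)$.

Let $u$ be any unit eigenvector for this eigenvalue. Then $Mu=O_*(\kappa)$, so $u=\Pi u+O_*(\kappa)$. Applying $\Pi$ to the eigenvector equation and dividing by $\kappa$ gives
\[
\Pi\Gamma\Pi u=\lambda'\Pi u+O_*(\kappa).
\]
By the eigenvalue gap in Lemma~\ref{lem:chi}, $u=\pm v(0)/\sqrt N+O_*(\kappa)$. So this eigenvalue is simple too, $P_0$ is unique, and $P_0=P(0)+O_*(\kappa)$.

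Finally, $(I-P_0)\one$, $BP_0$ and the sign violations of $P_0$ are all $O_*(\kappa)$. So \eqref{G} gives $G(P_0)\lesssim\kappa^2$.
\end{proof}

\section{Iteration Complexity of Approaching a Stationary Point}\label{sec:main}
For the lower bound we use the circuit
\[
z_2=\tfrac12,\qquad z_3=z_2^2,\qquad z_4=\tfrac12(z_2-z_3),\qquad z_5=\tfrac12(z_1+z_4),\qquad z_{i+1}=z_i^2\quad(i\ge5).
\]
Its output is
\begin{equation}\label{chain}
\varphi(\zeta)=\Big(\frac{\zeta+1/8}{2}\Big)^q,\qquad q=2^{d-5},\qquad\zs=-\frac18,
\end{equation}
and $|\varphi|\le2^{-q}$ on $[-1/2,1/2]$.

\subsection{Technical Lemmas}
Note first that Lemma~\ref{lem:tube}(a) gives
\begin{equation}\label{eta}
\eta^2\lesssim G(P)\qquad\text{whenever }G(P)\lesssim\kappa^2,
\end{equation}
because $\|w\|\le G(P)/\kappa$. The first lemma shows that the gap decreases quickly until it reaches $2^{-q}$.

\begin{lemma}\label{lem:fast}
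For the circuit \eqref{chain}, suppose that $2^{-q}\le G(P)\lesssim\kappa^2$ and $|\zeta|\le1/4$. Then $\Delta_t(P)\gtrsim t\,G(P)$ for all $0<t\le1$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:fast}]
The direction $V=X_1U$ is horizontal, and $R(\tau V)=P+\tau X_1$. For $\tau\in[0,1]$, the matched entries of $P+\tau X_1$ are $(1-\tau)w$. All other entries, including the walls, have the strict signs given by $\Gamma$. So $F$ is affine on this segment, with slope $X_1[E]+X_1[\mu\ell^2]$.

By \eqref{eta} and $\varphi^2\le4^{-q}\le G(P)$, both $\mu\ell^2$ and $X_1[\mu\ell^2]$ are $O_*(\kappa^2G(P))$. Hence the slope is at most $-G(P)/2$. Since $\|V\|^2\lesssim G(P)$,
\[
\Delta_t(P)\ge\tau G(P)/2-\tau^2\,O_*(G(P))/t .
\]
Take $\tau=tN^{-K}$ with $K$ large enough.
\end{proof}

The second lemma shows that a small gap forces short steps, whatever the step size. It is a quantitative form of the effect found by \citet{maratos1978}.

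\begin{lemma}\label{lem:short}
Let $G(P)\le\delta\lesssim\kappa^2$. If $V$ is horizontal, $F(R(V))\le F(P)$ and $F(P^+(V))\le F(P)$, then $\|P^+(V)-P\|\lesssim\delta^{1/4}$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:short}]
Write $R=R(V)$, $P^+=P^+(V)$, $Y=U+V$ and $\nu=(1+\|V\|^2)^{1/2}$. Multiplying $U$ and $V$ on the right by the same orthogonal matrix changes none of $P$, $R$ and $P^+$. By Lemma~\ref{lem:tube}(a) and \eqref{eta}, we may therefore take orthonormal bases of $P$ and $P^+$ of the form
\[
U=\frac{[\one,v(\zeta)]}{\sqrt N}+O_*(\sqrt\delta),\qquad\tilde U=\frac{[\one,v(\tilde\zeta)]}{\sqrt N}+O_*(\sqrt\delta).
\]
In both bases, the first two rows are $(1,\pm1)/\sqrt N+O_*(\sqrt\delta)$. Also, $U^\top\tilde U=\mathrm{diag}(1,c)+O_*(\sqrt\delta)$ for some scalar $c$.

Write $Y=\tilde UT$. Since $U^\top Y=I$, the matrix $T$ is the inverse of $U^\top\tilde U$, and $\|T\|^2=1+\nu^2$. The first row of $(U^\top\tilde U)T=I$ and the first column of $T(U^\top\tilde U)=I$ give
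\[
T=\mathrm{diag}(1,\tau)+O_*(\sqrt\delta\,\nu)
\]
for some scalar $\tau$. Comparing norms gives $|\tau|=\nu+O_*(\sqrt\delta\,\nu)$. Since $R=UY^\top+YU^\top-P$, we obtain
\begin{equation}\label{R12}
R_{12}=\frac{2(1-\tau)}{N}+O_*(\sqrt\delta\,\nu),\qquad|R_{12}|\ge\frac{2(\nu-1)}{N}-O_*(\sqrt\delta\,\nu).
\end{equation}

Next we bound the first two terms of $G(R)$ in \eqref{G}. We have $\|BU\|\le\sqrt\delta$ and $\|BY\|=\|BP^+Y\|\le\sqrt\delta\,\nu$. Therefore
\[
\langle B^\top B,R\rangle=2\langle BU,BY\rangle-\|BU\|^2=O_*(\delta\nu).
\]
Both $(I-P)\one$ and $(I-P^+)\one$ are $O_*(\sqrt\delta)$, and $YU^\top P^+=P^+$. So
\[
VU^\top\one=(YU^\top-P)\one=P^+\one-P\one+O_*(\sqrt\delta\,\nu)=O_*(\sqrt\delta\,\nu).
\]
It follows that
\[
N-\one^\top R\one=\|(I-P)\one\|^2-2\langle(I-P)\one,VU^\top\one\rangle=O_*(\delta\nu).
\]

Since $\Gamma_{12}=0$, \eqref{G} now gives $\delta\ge G(R)\ge2\kappa|R_{12}|-O_*(\delta\nu)$. With \eqref{R12},
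\[
\nu-1\lesssim(\sqrt\delta+\delta/\kappa)\,\nu\lesssim\sqrt\delta\,\nu .
\]
Thus $\nu\le2$ and $\|V\|^2=\nu^2-1\lesssim\sqrt\delta$. Finally, $\|P^+-P\|\le\sqrt2\|V\|+2\|V\|^2$.
\end{proof}

\subsection{The Lower Bound}
\begin{theorem}\label{thm:lower}
For every large $d$, there is an SSC instance with $r=2$, $N=2406d+805$ and $\kappa=N^{-c_0}$ that has the following properties. Its similarity matrix is positive. This matrix and its Laplacian are rational and computable in time polynomial in $N$. It has a unique spectral solution $P_0$ and a unique global minimizer $P_\star$.

Put $q=2^{d-5}$. Fix $t_0$ and $\rho_l$ or $\rho_h$, and let $d$ be large in terms of these. Then every run from $P_0$ that satisfies Assumption~\ref{ass} obeys the following.
\begin{enumerate}[(a)]
\item $P_k\to P_\star$.
\item For every $\epsilon\in[2^{-q/4},1/2]$, all iterates with $k\ge N^K\log(1/\epsilon)$ are $\epsilon$-stationary for the step size $t_0$. Here $K$ is an absolute constant.
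\item For all $k\le2^{q/8}=2^{2^{\Omega(N)}}$, we have $\|P_k-P_\star\|\ge1/10$, and no stationary point lies within distance $\kappa^2$ of $P_k$. The sign cuts of $P_k$ and $P_\star$ differ on at least $N/5$ data points, however their groups are matched.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take the instance of Section~\ref{sec:con} for the circuit \eqref{chain}, and write $G_k=G(P_k)$. By Lemmas~\ref{lem:dec} and~\ref{lem:spec}, the sequence $G_k$ is nonincreasing and $G_0\lesssim\kappa^2$. So all iterates lie in $\Omega$. Since $L\le6$, the constants in Lemma~\ref{lem:dec} are bounded in terms of $t_0$ and $\rho_l$ alone. For large $d$, we can absorb them into one factor of $N$.

(a) Infinitely many iterations satisfy \eqref{good}, and $\Delta_{\tm}(P_j)\to0$ along them. By lower semicontinuity, this subsequence has a stationary accumulation point in $\Omega$. By Lemma~\ref{lem:unique}, that point is $P_\star$. Hence $G_k\to0$, and $P_k\to P_\star$ because the minimizer is unique.

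(c) We show by induction that
\begin{equation}\label{stay}
\|P_k-P(0)\|\le N^{-2}\qquad\text{for all }k\le2^{q/8}.
\end{equation}
The case $k=0$ is Lemma~\ref{lem:spec}. Suppose that \eqref{stay} holds for all $j\le k$. By \eqref{read} and Lemma~\ref{lem:tube}(a), these iterates have $\zeta=O(N^{-2})$. By Lemma~\ref{lem:fast}, each of them that satisfies \eqref{good} and has $G_j\ge2^{-q}$ multiplies the gap by at most $1-\theta$, where $\theta\gtrsim1$. With $k_0=\log_2(t_0/\tm)$, Lemma~\ref{lem:dec}(b) gives
\begin{equation}\label{decay}
G_j\le\max\big\{2^{-q},\ G_0(1-\theta)^{(j-k_0)/2}\big\}\qquad(j\le k).
\end{equation}
By Lemma~\ref{lem:dec}(a), Lemma~\ref{lem:short} applies to every step $\alpha_jV_j$. Hence, if $k+1\le2^{q/8}$,
\[
\|P_{k+1}-P(0)\|\lesssim\kappa+\sum_{j\le k}G_j^{1/4}\lesssim\kappa^{1/2}+2^{-q/8}.
\]
The left side is therefore at most $N^{-2}$, which proves \eqref{stay}.

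The vectors $u_s$ and $u_b$ are orthonormal, so \eqref{read} gives $\|P(0)-P_\star\|\ge\sqrt2\cdot0.63/8>0.11$. Thus $\|P_k-P_\star\|\ge1/10$.

A projection within distance $\kappa^2$ of $P_k$ has gap $O_*(\kappa^2)$, so it lies in $\Omega$. It is not $P_\star$, so it is not stationary.

The $2m$ spectators with $\sigma=\sigma'$ have values $\pm(\zeta+\chi(\zeta))$ on the curve. This quantity exceeds $0.04$ at $\zeta=0$ and is below $-0.07$ at $\zs$. So these points lie on different sides of the two cuts, while the $4m$ ballast points lie on the same sides. Since $2m\ge N/5$, (c) follows.

(b) The proof of Lemma~\ref{lem:dec}(a), applied to an exact step from any $P$, gives
\[
\Delta_{t_0}(P)\le2\max\{1,8Lt_0\}\,G(P).
\]
Hence $\|V_{t_0}\|/t_0\le\sqrt{NG(P)}$ for large $d$. For a suitable $K$, \eqref{decay} gives $G_k\le\epsilon^2/N$ at $k=\lceil N^K\log(1/\epsilon)\rceil$, an index that is below $2^{q/8}$. The bound persists afterwards because $G_k$ is nonincreasing.
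\end{proof}

\begin{remark}
Lemma~\ref{lem:short} does not refer to a step size, a metric or a subproblem solver. It applies to any method whose horizontal steps increase neither the linearized model nor the objective. Started at $P(0)$, where the gap is at most $4^{-q}$, every such method needs $2^{q/2}N^{-O(1)}$ steps to come within distance $1/10$ of $P_\star$.
\end{remark}

\subsection{A Matching Upper Bound}
We use the following consequence of the main theorem of \citet{jeronimo2013}. Let a compact subset of $\R^p$, $p\ge2$, be defined by $s$ polynomial equations and weak inequalities, and let $\Psi$ be a further polynomial. Suppose that all these polynomials have degree at most $8$ and integer coefficients bounded by $H'$. Then the minimum of $\Psi$ on the set is either zero or has absolute value at least $(2H'+2p+2s)^{-2^{O(p)}}$.

\begin{theorem}\label{thm:upper}
Let $1\le r<N$ and $0<\kappa\le1$, and suppose that $\kappa$ and the entries of $S$ are integer multiples of $1/H$, where $H$ is a positive integer. There is an absolute constant $K$ such that, for $\delta\in(0,1)$ and
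\[
\epsilon=(1+t)^{-1}\big(\delta/(NH)\big)^{2^{KNr}},
\]
every $\epsilon$-stationary point for the step size $t$ lies within distance $\delta$ of a stationary point.

Consequently, under Assumption~\ref{ass} with the constant rule, IManPL comes within distance $\delta$ of a stationary point in $C\,(NH/\delta)^{2^{O(Nr)}}$ iterations from any start. The factor $C$ depends only on $t_0$ and the accuracy parameter.
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $P=UU^\top$ be $\epsilon$-stationary. The optimality condition of the subproblem gives a symmetric $\Lambda\in\kappa\,\partial\|R(V_t)\|_1$ with $V_t=-2t(I-P)(S+\Lambda)U$. Choose a symmetric matrix $\Theta$ with entries $\pm1$ and $\Theta_{ij}P_{ij}\ge0$, and put
\[
\Psi(U,\Lambda)=\|(I-UU^\top)(S+\Lambda)U\|^2+\langle\kappa\Theta-\Lambda,UU^\top\rangle .
\]
The second term is $\kappa\|P\|_1-\langle\Lambda,P\rangle\le2\kappa\|R(V_t)-P\|_1$. Hence $\Psi(U,\Lambda)\le\epsilon^2+3Nt\epsilon$.

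The value of $\Psi$ depends on $\Lambda$ only through $\Lambda U$. So we may replace $\Lambda$ by a vertex of the polytope of symmetric matrices that have entries in $[-\kappa,\kappa]$ and the same product with $U$. At a vertex, at most $Nr$ entries on or above the diagonal differ from $\pm\kappa$. We treat these entries as variables and freeze the others.

Choose a power of two $\delta'\in[\delta/8,\delta/4]$, and a matrix $\hat U$ within distance $\delta'$ of $U$ whose entries have a common denominator $(N/\delta)^{O(1)}$. Consider the compact set of pairs $(U',\Lambda')$, with the same frozen entries, such that
\[
U'^\top U'=I,\qquad\|U'-\hat U\|^2\le\delta'^2,\qquad\Theta_{ij}(U'U'^\top)_{ij}\ge0,\qquad|\Lambda'_{ij}|\le\kappa .
\]
This set contains $(U,\Lambda)$, and $\Psi$ is nonnegative on it. There are at most $2Nr$ variables and $O(N^2)$ constraints. After clearing denominators, the coefficients are $(NH/\delta)^{O(1)}$. So the minimum of $\Psi$ is either zero or at least $(\delta/(NH))^{2^{O(Nr)}}$. For large $K$, the second case contradicts the bound on $\Psi(U,\Lambda)$.

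At a zero of $\Psi$, the projection $P'=U'U'^\top$ satisfies $\Lambda'\in\kappa\,\partial\|P'\|_1$ and $(I-P')(S+\Lambda')U'=0$. So it is stationary, and $\|P'-P\|\le2\|U'-U\|\le\delta$.

For the last statement, note that $0\le F\le3N^2$ on projections. By Lemma~\ref{lem:dec}(a), each iterate that is not $\epsilon$-stationary is followed by a decrease of at least $\epsilon^2/(CN)$.
\end{proof}

For $r=2$, $H=2^{\mathrm{poly}(N)}$ and $\delta=\kappa^2$, this bound is $2^{2^{O(N)}}$. It matches Theorem~\ref{thm:lower}(c) up to the constant in the top exponent.

\section{Hardness for Arbitrary Algorithms}\label{sec:hard}
An instance of PosSLP is a straight-line program with operations $+,-,\times$ that starts from the constant $1$. The question is whether its output is positive.

\begin{theorem}\label{thm:posslp}
Consider two-cluster SSC instances with rational $\hat S$, $S$ and $\kappa$ and a unique spectral solution $P_0$. Suppose that a polynomial-time algorithm returns, for each such instance, a rational matrix within distance $1/30$ of some stationary point $P$ with $F(P)\le F(P_0)$. Then PosSLP is in P.
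\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:posslp}]
Replacing the output $J$ of the program by $2J-1$, we may assume that $J\ne0$. If the program has $s$ operations, then $|J|\le2^{2^s}$.

We first amplify the sign of $J$ by the scaled Newton iteration for the sign function; see, for example, \citet{nakatsukasa2016}. The numbers $l_j=2^{-2^{s-j}}$, $0\le j\le s$, are obtained from $l_s=1/2$ by squaring. Define
\[
u_0=l_0J,\qquad u_{j+1}=\frac{2l_{j+1}u_j}{l_j+u_j^2}.
\]
The map $u\mapsto2\sqrt l\,u/(l+u^2)$ is odd and sends $[l,1]$ into $[\sqrt l,1]$. Hence $|u_j|\in[l_j,1]$ for all $j$. So $\zs:=u_s/8$ has the sign of $J$, and $1/16\le|\zs|\le1/8$. It is computed from $1$ by $O(s)$ operations $+,-,\times,\div$.

Next we translate this computation into a circuit in the sense of Section~\ref{sec:con}. A constant number of gates produce $0=(z_1-z_1)/2$, the half $x/2=(x+0)/2$ of a gate value, and the product
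\[
x\odot y:=\frac{xy}2=\frac12\Big(\Big(\frac{x+y}2\Big)^2-\Big(\frac{x-y}2\Big)^2\Big).
\]
Represent each number as a quotient $e/f$ of two constant gate values with $f\ne0$, starting from $1=\frac{1/2}{1/2}$. Then
\[
\frac ef\cdot\frac{e'}{f'}=\frac{e\odot e'}{f\odot f'},\qquad\frac ef\div\frac{e'}{f'}=\frac{e\odot f'}{f\odot e'},\qquad\frac ef\pm\frac{e'}{f'}=\frac{(e\odot f'\pm e'\odot f)/2}{(f\odot f')/2}.
\]
So $O(s)$ gates give $\zs=e/f$, and a few more give
\[
\varphi(\zeta)=\tfrac12\big(f\odot\zeta-e/2\big)=\tfrac f4(\zeta-\zs).
\]
This has the form \eqref{phi} with $q=1$. We pad the circuit with unused gates so that $d$ is large.

Build the SSC instance of Section~\ref{sec:con} for this circuit, which takes polynomial time. By Lemma~\ref{lem:spec}, its spectral solution is unique and lies in $\Omega$. By Lemma~\ref{lem:unique}, $P_\star$ is the only stationary point with value at most $F(P_0)$. So the algorithm returns a matrix $\hat P$ with $\|\hat P-P_\star\|\le1/30$.

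By \eqref{read}, $u_s^\top P_\star u_b$ has the sign of $J$ and has absolute value at least $0.63/16>1/30$. Therefore the rational number $u_s^\top\hat Pu_b$ has the sign of $J$.
\end{proof}

\section{Conclusion}\label{sec:end}
The stationarity of accumulation points proved by \citet{zheng2025} can be given a rate on SSC, but for constant step sizes and two clusters the best possible rate is doubly exponential in the number of data points. The lower bound holds from the spectral solution, and the doubling rule does not remove it. A polynomial-time algorithm that approaches a stationary point at least as good as the spectral solution would put PosSLP in P.

These are worst-case results on deliberately degenerate instances, and they do not conflict with the good behavior observed on real data. They do not address whether the exponent in the $O(\epsilon^{-3})$ residual bound is optimal. Our statement about labels concerns the sign cut rather than $K$-means. Methods with nonmonotone steps or second-order corrections are covered only by the conditional bound of Theorem~\ref{thm:posslp}, and we leave their iteration complexity on these instances open.

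\begin{thebibliography}{99}\small
\bibitem[Abrahamsen et~al.(2022)]{abrahamsen2022} M.~Abrahamsen, A.~Adamaszek, and T.~Miltzow. The art gallery problem is $\exists\R$-complete. \emph{J. ACM}, 69(1), 2022.
\bibitem[Abrahamsen and Miltzow(2019)]{abrahamsen2019} M.~Abrahamsen and T.~Miltzow. Dynamic toolbox for ETRINV. arXiv:1912.08674, 2019.
\bibitem[Allender et~al.(2009)]{allender2009} E.~Allender, P.~B\"urgisser, J.~Kjeldgaard-Pedersen, and P.~B. Miltersen. On the complexity of numerical analysis. \emph{SIAM J. Comput.}, 38(5):1987--2006, 2009.
\bibitem[Chen et~al.(2020)]{chen2020} S.~Chen, S.~Ma, A.~M.-C. So, and T.~Zhang. Proximal gradient method for nonsmooth optimization over the Stiefel manifold. \emph{SIAM J. Optim.}, 30(1):210--239, 2020.
\bibitem[Chen et~al.(2026)]{chen2026} Y.~Chen, S.~Pan, and A.~Qi. Explicit KL exponents for PLQ functions on the sphere. arXiv:2611.32392, 2026.
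\bibitem[Drusvyatskiy and Paquette(2019)]{drusvyatskiy2019} D.~Drusvyatskiy and C.~Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. \emph{Math. Program.}, 178:503--558, 2019.
\bibitem[Etessami and Yannakakis(2010)]{etessami2010} K.~Etessami and M.~Yannakakis. On the complexity of Nash equilibria and other fixed points. \emph{SIAM J. Comput.}, 39(6):2531--2597, 2010.
\bibitem[He et~al.(2025)]{he2025} H.~He, R.~Liu, Y.~Qian, and S.~Pan. An inexact variable metric proximal linearization method for composite optimization on manifolds. arXiv:2508.12003, 2025.
\bibitem[Huang and Wei(2022)]{huang2022} W.~Huang and K.~Wei. Riemannian proximal gradient methods. \emph{Math. Program.}, 194:371--413, 2022.
\bibitem[Jeronimo et~al.(2013)]{jeronimo2013} G.~Jeronimo, D.~Perrucci, and E.~Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. \emph{SIAM J. Optim.}, 23(1):241--255, 2013.
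\bibitem[Koll\'ar(1999)]{kollar1999} J.~Koll\'ar. An effective {\L}ojasiewicz inequality for real polynomials. \emph{Period. Math. Hungar.}, 38:213--221, 1999.
\bibitem[Li and Xia(2026)]{li2026} L.~Li and Y.~Xia. The continuous relaxation of sparse PCA is NP-hard. arXiv:2607.09429, 2026.
\bibitem[Liu et~al.(2019)]{liu2019} H.~Liu, A.~M.-C. So, and W.~Wu. Quadratic optimization with orthogonality constraint: explicit {\L}ojasiewicz exponent and linear convergence of retraction-based line-search and stochastic variance-reduced gradient methods. \emph{Math. Program.}, 178:215--262, 2019.
\bibitem[Lu et~al.(2016)]{lu2016} C.~Lu, S.~Yan, and Z.~Lin. Convex sparse spectral clustering: single-view to multi-view. \emph{IEEE Trans. Image Process.}, 25(6):2833--2843, 2016.
\bibitem[Maratos(1978)]{maratos1978} N.~Maratos. \emph{Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems}. PhD thesis, University of London, 1978.
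\bibitem[Nakatsukasa and Freund(2016)]{nakatsukasa2016} Y.~Nakatsukasa and R.~W. Freund. Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: the power of Zolotarev's functions. \emph{SIAM Rev.}, 58(3):461--493, 2016.
\bibitem[Pan et~al.(2026)]{pan2026} S.~Pan, T.~Zheng, and J.~Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235, 2026.
\bibitem[Wang et~al.(2022)]{wang2022} Z.~Wang, B.~Liu, S.~Chen, S.~Ma, L.~Xue, and H.~Zhao. A manifold proximal linear method for sparse spectral clustering with application to single-cell RNA sequencing data analysis. \emph{INFORMS J. Optim.}, 4(2):200--214, 2022.
\bibitem[Wu et~al.(2026)]{wu2026} Q.~Wu, Z.~Gu, and J.~Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.
\bibitem[Yu et~al.(2025)]{yu2025} P.~Yu, L.~Zeng, and T.~K. Pong. Convergence analysis for a variant of manifold proximal point algorithm based on Kurdyka--{\L}ojasiewicz property. arXiv:2502.06183, 2025.
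\bibitem[Zheng et~al.(2025)]{zheng2025} Z.~Zheng, X.~Yu, S.~Ma, and L.~Xue. An inexact manifold proximal linear algorithm with adaptive stopping criteria. arXiv:2508.19234, 2025.
\end{thebibliography}
\end{document}
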